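# Orbits of Data Polishing: Finding the Longest Periods and Convergence Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data polishing rebuilds a graph repeatedly by joining the vertices whose closed neighborhoods are similar. It is known that the process may alternate between two graphs. We determine how long it can run before it repeats. For the Jaccard coefficient with any threshold $0<\theta<1$, the longest period and the longest convergence time on $n$ vertices are both $2^{\Theta(n^2)}$. For $k$-intersection polishing with any fixed $k\ge3$, both are $2^{\Theta(n^{3/2})}$. When $k\le n/2$ grows with $n$, the exponent is $\sqrt k\,n^{3/2}$ up to a factor $O(\log(n/k))$. Deciding whether polishing converges is PSPACE-complete for every fixed $k\ge3$ and every fixed rational threshold in $(0,1)$.

## 1 Introduction

Clique enumeration is a natural way to find small overlapping clusters, but a few missing edges can split one cluster into many maximal cliques. Uno et al. [1] proposed *data polishing* as a remedy. In each round, every pair of vertices is examined, and it becomes an edge exactly when the two closed neighborhoods are similar enough. The rounds are repeated in the hope of reaching a graph that no longer changes.

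This hope can fail. Uno et al. found graphs of period two, both for the rule that asks for $k>4$ common neighbors and for Jaccard thresholds in $(0,1/4]\cup(3/11,2/7]$. Their algorithm therefore stops after a prescribed number of rounds. It is natural to ask how large this number must be, and whether oscillation can at least be recognized. There is some reason for optimism: polishing is a symmetric threshold rule, and symmetric threshold networks have period at most two [2]. One might also expect a high Jaccard threshold to be safe.

In this paper, we show that no Jaccard threshold in $(0,1)$ is safe. On $n$ vertices, polishing can run a Turing machine with $\Omega(n^2)$ tape cells. Its period and its convergence time can thus be $2^{\Omega(n^2)}$, although there are only $2^{\binom n2}$ graphs. The same holds for the Dice, cosine and overlap coefficients. The intersection rule has less room, since a dense part freezes into a permanent clique. We show that it can store $\sqrt k\,n^{3/2}$ bits, up to a constant factor when $k$ is fixed or linear in $n$, and up to a logarithmic factor in between.

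The construction has three parts. First, a graph on nine vertices serves as a clock, from which we obtain wires that appear on schedule. Second, the wires move a tape stored on the incidences of points and lines. Third, we make the graph regular and place it between three overlapping cliques, where the Jaccard rule imitates the intersection rule.

Section 2 fixes the notation, and Section 3 proves the upper bounds. We build the wires in Section 4 and the machine in Section 5. Section 6 treats the Jaccard coefficient. Section 7 discusses the limits of the results, and Section 8 concludes.

### 1.1 Related Works

The closest results are the examples of Uno et al. [1]. To our knowledge, no longer period and no hardness result has been published for either rule. We borrow their device of attaching private cliques to protect edges and to supply common neighbors.

Kipouridis and Tsichlas [3] showed that a related community detection process need not converge. Kipouridis, Spirakis and Tsichlas [4] proved that threshold dynamics on edges can be Turing-complete, using a score designed for this purpose. Here the rule is given in advance, and we determine how much memory it has.

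For dynamics on vertices, Goles et al. [5] proved PSPACE-completeness for majority networks with a periodic update schedule. The use of timing to direct a symmetric interaction is familiar from that work. In polishing, the graph must generate the schedule itself.

Limit cycles have also been studied for synchronous Heider dynamics [6]. The doubling of differences in our clocks is the mechanism behind periodic 2-distance graphs [7]. Maximum running times are a classical question for graph bootstrap percolation [8], where edges are only added and the time is at most quadratic. Our counting of paths of length two and our use of incidence graphs go back to Kővári, Sós and Turán [9].

## 2 Preliminary

Graphs are finite, simple and labelled. We write $N[u]$ for the closed neighborhood of $u$, and put
$$d(u)=|N[u]|,\qquad c(u,v)=|N[u]\cap N[v]|.$$
The *common neighbors* of $u$ and $v$ are the members of $N[u]\cap N[v]$. They include $u$ and $v$ when these are adjacent.

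As in [1], *$k$-intersection polishing* maps $G$ to the graph $P^k(G)$ whose edges are the pairs with $c(u,v)\ge k$. The edges produced by *$\theta$-Jaccard polishing* are the pairs with
$$\frac{|N[u]\cap N[v]|}{|N[u]\cup N[v]|}\ge\theta .$$

An *orbit* is a sequence $G_0,G_1,\dots$ obtained by repeated polishing. Its *length* is the number of distinct graphs in it. Every orbit ends in a cycle, whose length is the *period*. An orbit *converges* if its period is one, and its *convergence time* is then the first $t$ with $G_{t+1}=G_t$.

For $k\le2$ no edge is ever deleted, so every orbit converges within $\binom n2$ rounds. For $\theta\in\{0,1\}$ one round gives a disjoint union of cliques that is never changed again. We consider the remaining values. The next property follows directly from the definition.

**Property 1.**

(a) If $G\subseteq G'$, then $P^k(G)\subseteq P^k(G')$.

(b) A clique of size at least $k$ is permanent. A vertex with $k$ neighbors in it joins it in the next round. Two cliques that share $k$ vertices merge in the next round.

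(c) If $d(u)\ge k$ throughout an orbit of $P^k$, then adding $j$ universal vertices gives an orbit of $P^{k+j}$.

A small example already goes beyond period two. Let $Q_s$ be the graph on $\mathbb Z_9$ whose edges are the pairs with difference $\pm s$ or $\pm3$.

**Property 2.** The sequence $Q_1,Q_2,Q_4,Q_1,\dots$ is an orbit of $P^3$. For every $\theta\in(1/4,1)$, it becomes an orbit of $\theta$-Jaccard polishing when a suitable number of universal vertices is added.

*Proof.* In $Q_1$, pairs with difference $1,2,3,4$ have $2,3,3,2$ common neighbors, respectively. Hence $P^3(Q_1)=Q_2$. Multiplication by two gives the other steps, since $Q_8=Q_1$.

With $w$ universal vertices, two and three common neighbors give the coefficients $\frac{w+2}{w+8}$ and $\frac{w+3}{w+7}$. Pairs containing a universal vertex have larger coefficients. The least $w\ge0$ with $\theta\le\frac{w+3}{w+7}$ also satisfies $\theta>\frac{w+2}{w+8}$. ∎

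## 3 Upper Bounds for Intersection Polishing

An edge in a clique of size $k$ can never change, so the other edges must carry all the changing information. We show that they are few. For fixed $k$ we use two published results.

- **Füredi [10].** If $L$ is bipartite and all but one of the vertices on one side have degree at most two, then $L$-free graphs on $n$ vertices have $O(n^{3/2})$ edges.
- **Ferber, McKinley and Samotij [11, Theorem 2].** If $L$ contains a cycle and $L$-free graphs on $n$ vertices have $O(n^\alpha)$ edges, then there are $2^{O(n^\alpha)}$ labelled $L$-free graphs on $n$ vertices.

**Theorem 1.** For $3\le k\le n/2$, every orbit of $P^k$ on $n$ vertices has length $2^{O(\sqrt k\,n^{3/2}\log(n/k))}$, with an absolute implied constant. For fixed $k$, the length is $2^{O(n^{3/2})}$.

*Proof.* Let $F_t$ be the set of edges of $G_t$ that lie in a clique of size $k$, and let $H_t=G_t-F_t$. The sets $F_t$ increase with $t$. Thus they take at most $\binom n2+1$ values, and $F_t=F_{t+2}$ for all but at most $2\binom n2$ times. It suffices to count the possible graphs $H_t$ at the times with $F_t=F_{t+2}$.

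Fix such a time. Let $U_v$ be the set of vertices other than $v$ that are adjacent to $v$ in $H_t$. Then

$$U_v\text{ contains no clique of size }k\text{ of }G_{t+1}\text{ or }G_{t+2}.\tag{1}$$

Indeed, the edges of such a clique would be in $F_{t+2}=F_t$. It would then form a clique with $v$ in $G_t$, contrary to the definition of $U_v$.

Suppose that $u_v=|U_v|\ge2k$. Consider the vertices of $U_v$ that have at most $u_v/4$ non-neighbors in $U_v$ at time $t+1$. Any two of them have at least $u_v/2\ge k$ common neighbors, so they form a clique of $G_{t+2}$. By (1), there are fewer than $u_v/2$ of them. Hence $U_v$ contains at least $u_v^2/16$ non-edges of $G_{t+1}$.

Each non-edge of $G_{t+1}$ lies in fewer than $k$ of the sets $U_v$. Therefore $\sum u_v^2\le8kn^2$, where the sum is over the vertices with $u_v\ge2k$. The Cauchy–Schwarz inequality gives
$$2|E(H_t)|\le\sqrt{8k}\,n^{3/2}+2kn\le5\sqrt k\,n^{3/2}.$$
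Counting the graphs with this many edges proves the first statement.

For fixed $k$, let $L$ consist of a vertex adjacent to $k$ others, together with $k$ private common neighbors for each two of those $k$ vertices. A copy of $L$ in $H_t$ would make the $k$ vertices a clique of $G_{t+1}$, contradicting (1). So $H_t$ is $L$-free, and the two cited results give the second statement. ∎

## 4 Drivers for Scheduled Edges

From now on, $m\ge1$ and $k=2m+1$, unless we say otherwise. A *block sequence* is a sequence of graphs on a set partitioned into *blocks*. Each block is a copy of $\mathbb Z_m$ and is a clique at all times.

The edges between two blocks form a 0-1 matrix, the *content* of the pair. The blocks are *joined* when the content is not zero. We write $I$ for the identity matrix and $J$ for the all-ones matrix. Most of our verifications reduce to the following.

**Observation.** If the common neighbors of two vertices lie within two blocks, then the vertices are not adjacent in the next round.

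A *block orbit* is a block sequence that is an orbit of $P^k$, and in which every block lies in a permanent clique made of three blocks. A pair of blocks is *isolated* if at no time a third block is joined to both. A *driver* for a sequence of matrices is a block orbit with a distinguished pair that has these matrices as its contents.

**Property 3.** Let $(G_t)$ be a block sequence, and let $\mathcal P$ be a set of isolated pairs whose sequences of contents have drivers. Suppose that $G_{t+1}$ and $P^k(G_t)$ always agree on the pairs of distinct blocks outside $\mathcal P$. Then $(G_t)$ extends to a block orbit by adding one driver for each pair of $\mathcal P$ and two further blocks for each block.

*Proof.* Attach a private copy of the driver to each pair of $\mathcal P$, identifying the pair with the distinguished one. To each original block, attach two new blocks that form a clique with it at all times.

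An added vertex has all its neighbors in its own attachment, which meets the rest of the graph in at most two blocks. So it behaves correctly inside the attachment, and by the Observation it gains no neighbor outside.

Two original vertices in one block remain adjacent. Two original vertices in different blocks receive new common neighbors only if their blocks form a pair of $\mathcal P$. By isolation, they then have exactly the same common neighbors as in the driver. ∎

**Property 4.** Let $T\ge6$ be a multiple of three, and let $E$ be any $m\times m$ 0-1 matrix. There is a driver for the sequence that equals $E$ at one prescribed residue modulo $T$ and is zero otherwise. It has $O(T)$ blocks, it is $T$-periodic, and all its contents are $0$, $I$, $J$ or $E$.

*Proof.* We build three drivers in turn. Their residues can be changed by shifting time.

*Content $J$ at one residue modulo 3.* In Property 2, replace each vertex by a block and each edge by $J$. The counts two and three become $2m<k$ and $3m\ge k$. Blocks $0$ and $1$ form the distinguished pair.

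We use this driver to *boost* a pair of blocks at a residue modulo 3 at which the pair is not joined. This means adding two helper blocks, each joined by $J$ to both members of the pair at exactly those times. The pair then gains $2m=k-1$ common neighbors. The pairs formed by a helper and a member are isolated, and we put them in $\mathcal P$. A helper gains no other neighbors, by the Observation.

*Content $I$ at one residue modulo 3.* Take seven blocks indexed by $\mathbb Z_7$. At time $t$, join the pairs with difference $\pm2^t$ by $I$, and boost the pairs with difference $\pm2^{t+1}$.

A boosted pair also has one middle block matched to both members, so its matrix of counts is $2mJ+I$. Its next content is therefore $I$. Every other pair of the seven blocks has common neighbors only within itself. Property 3 gives the driver.

*Content $E$ at one residue modulo $T$.* Take a block $B$ and blocks $X_j$ for $j\in\mathbb Z_T$. At time $t$, join $B$ and $X_t$ by $E$. For every $j\equiv t\pmod3$, join $X_j$ and $X_{j+1}$ by $I$ and boost the pair $(B,X_{j+1})$.

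No third block is ever joined to two of the $X_j$. So we put the pairs $(X_j,X_{j+1})$ in $\mathcal P$ and use the second driver for them. At time $t$, the pair $(B,X_{t+1})$ has counts $2mJ+E$. Every other pair $(B,X_j)$ has common neighbors only in its two helpers or only in its own two blocks. Property 3 applies again, and any pair $(B,X_j)$ can serve as the distinguished one. ∎

## 5 Computation by Intersection Polishing

We first describe a tape that is large but has few pairs of cells in common rows and columns. We then let polishing update the tape, and finally make the orbit converge when the machine accepts.

### 5.1 A Tape on Points and Lines

Let $p$ be one or a prime. A *point* $(x,y)\in\mathbb Z_p^2$ and a *line* $(a,b)\in\mathbb Z_p^2$ are incident if $y+b=ax$. Two distinct points have at most one common line, and two distinct lines have at most one common point.

A *row slot* is a point with an index $i\in\mathbb Z_m$. A *column slot* is a line with an index $j\in\mathbb Z_m$. A *cell* is a pair of a row slot and a column slot whose point and line are incident. The cells have coordinates $(i,j,y,x,a)$, and their number is
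$$S=p^3m^2 .$$

The following permutations of the slots preserve the set of cells. Coordinates that are not mentioned stay fixed.

| Permutation | On row slots | On column slots |
|---|---|---|
| $\gamma_1$ | $i\mapsto i+1$ | |
| $\gamma_2$ | | $j\mapsto j+1$ |
| $\gamma_3$ | $y\mapsto y+1$ | $b\mapsto b-1$ |
| $\gamma_4$ | $x\mapsto x+1$ | $b\mapsto b+a$ |
| $\gamma_5$ | $y\mapsto y+x$ | $a\mapsto a+1$ |

A *move* is one of these permutations, one of their inverses, or the identity. A *variable* is a function from the cells to $\{0,1\}$. A *program* is a list of instructions of the forms
$$\xi_s(z)\leftarrow\xi_s(z)\vee\xi_r(\gamma z),\qquad \xi_s(z)\leftarrow\xi_s(z)\wedge\xi_r(\gamma z),\qquad \xi_s(z)\leftarrow\xi_r(\gamma z),$$
where $\gamma$ is a move. Each instruction is executed at all cells $z$ simultaneously.

By a *machine* we mean a deterministic one-tape Turing machine that stays between two marked end cells. If it accepts, it does so on the first cell. After accepting or rejecting, it keeps its configuration forever.

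**Property 5.** For every machine there is a program, independent of $p$ and $m$, each run of which performs one step on a tape of $S$ cells. One variable, the *flag*, is zero at the end of each run before acceptance, and is one at the first cell afterwards.

*Proof.* The move $\gamma_s$ adds one to the $s$th coordinate of a cell and fixes the later coordinates. By induction on $s$, we can start at any cell and use $\gamma_1,\dots,\gamma_s$ to visit exactly once each cell with the same later coordinates. The case $s=5$ arranges all cells in a path, which we use as the tape. At an end of the tape, we regard the cell itself as its missing neighbor.

The *state* of a cell consists of its symbol, its end marks, and the state of the head if the head is there. Use one indicator variable for each possible state. For each move $\gamma$, use two read-only variables that tell whether $\gamma z$ is the left or the right neighbor of $z$.

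The indicators of the states of the two neighbors are disjunctions of conjunctions of these variables and their shifts. The next state of a cell depends only on its own state and those of its neighbors, so its indicators are again of this form. A bounded number of instructions computes them, with scratch variables and a zero variable. The flag is the disjunction of the indicators of accepting states. ∎

### 5.2 Running a Program

We call a block sequence *balanced* with period $T$ if, for $t\ge1$, the sum over all blocks of $d(\text{vertex }i\text{ of the block})$ depends only on $t\bmod T$. In particular, it does not depend on $i$. This will be needed in Section 6.

**Property 6.** For every program there is a constant $T$ with the following property. For all $p$, $m$ and initial values, there is a non-convergent block orbit with $O(p^2)$ blocks in which each bit $\xi_s(z)$ has a fixed pair of vertices. At time $jT$ the pair is an edge exactly when the bit is one after $j$ runs.

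A pair of blocks holding these bits holds only one variable, and it is not joined at other times. If $p=1$ and $m\ge2$, the orbit is balanced with period $T$.

*Proof.* Pad the program with trivial instructions so that their number is a positive multiple of three. Let $T$ be twice this number.

*The pattern.* We define a bipartite multigraph whose edges have *phases* in $\mathbb Z_T$. Each variable $\xi_s$ has row nodes $X_s,X_s^*$ and column nodes $Y_s,Y_s^*$. In every phase there are three *supply edges* forming the path $X_sY_s^*X_s^*Y_s$.

In every phase there is also a perfect matching of *data edges* between the nodes $X_s$ and the nodes $Y_s$. In even phases it consists of the edges $X_sY_s$. Suppose that the $i$th instruction has target $\xi_s$, source $\xi_r$ and move $\gamma$. The matching of phase $2i-1$ is obtained by exchanging the partners of $X_s$ and $X_r$, if $r\ne s$. Its edge $X_sY_r$ is the *active* edge and has *twist* $\gamma$. All other edges have the identity as their twist. Every node has exactly two edges of each phase.

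Each edge *reads* some edges of the previous phase at its two ends, with a *type* for each reading.

- A supply edge reads all the supply edges, with type $J$. There are at least three such readings.
- A data edge reads the supply edge at each end with type $J$. The exception is an active edge for $\wedge$, which uses type $J-I$ at its column end.
- An active edge for $\vee$ or $\wedge$ reads the data edges at both ends with type $I$. An active edge for an assignment reads only the data edge at its column end. Any other data edge reads only the data edge at its row end. These readings also have type $I$.

Replace the multigraph by a finite covering graph $\Pi$ of girth greater than eight, and lift all the labels. Such a cover exists because free groups are residually finite. Its size depends only on the program.

*The graphs.* A row node of $\Pi$ gets one vertex for each row slot, and a column node gets one for each column slot. The vertices of one node with the same point or line form a block.

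An edge with twist $\gamma$ makes each slot $\sigma$ at its row end *correspond* to the slot $\gamma\sigma$ at its column end. Composition gives a correspondence along any path of $\Pi$. It preserves blocks and cells. If two edges $ZZ'$ and $ZZ''$ have the same phase, we call corresponding blocks at $Z'$ and $Z''$ *siblings* of this phase.

At time $t$, an edge of phase $t$ holds an array of bits, indexed by the cells at its row end. A supply edge holds ones. A data edge at $X_s$ holds the current value of $\xi_s$, where the $i$th instruction takes effect in phase $2i-1$. The graph $G_t$ has three kinds of edges between distinct blocks.

1. *Arrays.* For each edge of phase $t$ and each cell holding a one, we connect the vertex of its row slot to the vertex corresponding to its column slot.
2. *Wires.* If an edge $ZZ''$ of phase $t+1$ reads an edge $ZZ'$ of phase $t$, we join corresponding blocks at $Z'$ and $Z''$ by the type of the reading. Here $I$ matches corresponding vertices.
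3. *Debris.* For $t\ge1$, we keep all edges of $P^k(G_{t-1})$ between siblings of phase $t-1$.

Let $\mathcal P$ be the set of pairs of blocks that carry wires. Property 4 gives their drivers. We check the other conditions of Property 3.

*The verification.* At time $t$, vertices of different blocks can be adjacent only along a *link* of $\Pi$. A link is an edge of phase $t$, a path with phases $t,t+1$, or a path with phases $t-1,t-1$.

Let $u$ and $v$ be in different blocks, at nodes $Z_1$ and $Z_2$. A common neighbor outside their own blocks lies at a node $Z_3$ linked to both. By the girth, the two links together reduce to the unique shortest path from $Z_1$ to $Z_2$.

Each $Z_3$ contributes at most one block, unless $u$ and $v$ are in siblings of phase $t$. For a link of length two, this holds because only corresponding blocks are joined. For two links of length one, it holds because two points, or two lines, have at most one common incident element. We distinguish cases by the distance between $Z_1$ and $Z_2$.

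*Distance 0.* The two links coincide. A link of length two contributes nothing, since the blocks of $u$ and $v$ differ. There are two links of length one. Hence the common neighbors lie in two blocks.

*Distance 1.* One link is an edge of phase $t$, and the other consists of this edge and $Z_1Z_2$. So $Z_1Z_2$ has phase $t+1$, or else the common neighbors lie in the blocks of $u$ and $v$.

Suppose that the phase is $t+1$. Then the blocks of $u$ and $v$ are not joined. If $u,v$ do not form a cell, they have no common neighbor. If they do, a reading of type $J$ contributes $m$, one of type $J-I$ contributes $m-1$, and one of type $I$ contributes the bit in the corresponding cell. The totals are as follows, where $\alpha,\beta$ are the bits read.

| Edge $Z_1Z_2$ | $c(u,v)$ |
|---|---|
| supply | at least $3m$ |
| active for $\vee$ | $2m+\alpha+\beta$ |
| active for $\wedge$ | $2m-1+\alpha+\beta$ |
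| other data edge | $2m+\alpha$ |

For an active edge at cell $z$, the bits at its row and column ends are $\xi_s(z)$ and $\xi_r(\gamma z)$. Comparing the totals with $k=2m+1$ gives exactly the array required at time $t+1$.

*Distance 2.* Let the path be $Z_1ZZ_2$. Either $Z_3=Z$ and both edges have phase $t$, or the links are $Z_1ZZ_3$ and $Z_2ZZ_3$. In the latter case $ZZ_3$ cannot have phase $t-1$, since $Z$ would then have three edges of that phase.

Thus a third block contributes only if the path has phases $t,t$ or $t+1,t+1$. In particular, the pairs of $\mathcal P$ are isolated. In both of these cases $Z_1$ and $Z_2$ are not linked, so the blocks of $u$ and $v$ contribute nothing.

For phases $t+1,t+1$, there are at most two choices of $Z_3$. For phases $t,t$, siblings receive debris by definition, and other pairs have common neighbors only in one block at $Z$. So outside $\mathcal P$, the debris is exactly what polishing produces.

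*Distance at least 3.* The blocks of $u$ and $v$ are not joined. A node $Z_3$ must lie on the shortest path, within distance two of both ends. There are at most two such nodes.

Property 3 now gives a block orbit with $O(p^2)$ blocks. It does not converge, since the arrays of the supply edges appear once in every $T$ rounds. We read the variables from one lift of each data edge of phase zero.

*Balance.* Let $p=1$ and $m\ge2$. Siblings at a starred node have $3m$ common neighbors: $m$ through their arrays and $2m$ through wires. Their debris is therefore $J$.

For siblings at an unstarred node, one of the two edges is a data edge, and all wires that read it are matchings. They have at most $m+2<k$ common neighbors, so they have no debris.

Hence, for $t\ge1$, all contents except the data arrays are $T$-periodic and have constant row and column sums. Add a disjoint copy of the construction, with complemented initial values and with $\vee$ and $\wedge$ exchanged. Its data arrays are always the complements of the original ones. The union is balanced. ∎

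### 5.3 Converging on Acceptance

The drivers keep running after the machine stops. We add a switch that freezes them as soon as one specified pair of blocks is joined.

**Property 7.** Let $(G_t)$ be a block orbit with $b$ blocks and a *watched pair* $(W_1,W_2)$. We can add $O(b)$ blocks, with constant contents $0$ or $J$, to obtain a block sequence $(G'_t)$ such that the orbit $(G''_t)$ starting from $G'_0$ satisfies the following.

(a) $G''_t\supseteq G'_t$ for all $t$, with equality up to the first time at which the watched pair is joined.

(b) If the watched pair is ever joined, then $(G''_t)$ converges. In the limit, every vertex of some added block has gained at least $m$ neighbors.

*Proof.* To *tie* two blocks is to join them by $J$ and add a new block, their *cap*, joined by $J$ to both. A *bridge* of a pair is a new block tied to both of its members.

Add two disjoint cliques $C_1$ and $C_2$. The clique $C_i$ consists of two spare blocks and, for each old block $B$, a block $B^i$ tied to $B$. Let $D_i$ consist of $W_i^i$ and the two spare blocks of $C_i$. Give the pair $(W_1^1,W_2)$ one bridge. Give each of the nine pairs between $D_1$ and $D_2$ two bridges.

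Every added edge lies in a clique of three blocks and is permanent. A cap or a bridge has common neighbors with any non-neighbor in at most two blocks, whatever happens among the other blocks. So its neighborhood never changes. No added block is joined to two old blocks, so distinct old blocks receive no new common neighbors.

It remains to check two kinds of non-edges of $G'_t$.

- A vertex of an old block $B$ and a non-adjacent vertex of $C_i$ have common neighbors in $B^i$ and in at most one old block. The pair $(W_1^1,W_2)$ also has its bridge, but its old block is $W_1$, which contributes nothing unless the watched pair is joined.
- A vertex of $C_1$ and a vertex of $C_2$ share at most one old block, or else share two bridges and no old block.

Thus $P^k(G'_t)\supseteq G'_{t+1}$, with equality when the watched pair is not joined. Property 1(a) gives (a).

Suppose now that an edge $uv$ appears, with $u\in W_1$ and $v\in W_2$. The vertex $v$ and any vertex of $W_1^1$ then have the common neighbors $W_2^1$, their bridge, and $u$. They become adjacent, and remain so because they now count themselves. Next, $W_1^1$ and $W_2^2$ become completely joined, through their two bridges and $v$.

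Any edge between $D_1$ and $D_2$ is permanent. Since each pair there has $k-1$ common neighbors in its bridges, and each $D_i$ is a clique, such an edge spreads in two rounds to all pairs. The clique $D_1\cup D_2$ then merges with $C_1$ and $C_2$, by Property 1(b).

Finally, a vertex in an old block $B$ has a permanent neighbor in another old block $B'$. This neighbor, $B^1$ and $B^2$ make it adjacent to all of $(B')^1$. It then has $3m\ge k$ neighbors in $C_1\cup C_2$ and joins that clique. So all blocks except the caps and bridges become one clique, and the graph no longer changes. The vertices of $C_1$ have gained all of $C_2$. ∎

In the following theorem, $k$ need not be of the form $2m+1$.

**Theorem 2.** For all sufficiently large $n$ and all $3\le k\le n/2$, there are $n$-vertex orbits of $P^k$ with period $2^{\Omega(\sqrt k\,n^{3/2})}$, and convergent ones with convergence time $2^{\Omega(\sqrt k\,n^{3/2})}$. The implied constants are absolute. For every fixed $k\ge3$, deciding whether the orbit of a given graph converges is PSPACE-complete.

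*Proof.* Apply Properties 5, 6 and 7 to a fixed machine. Watch the pair of blocks that holds the flag at the first cell. We obtain an orbit of $P^{2m+1}$ on at most $\lambda p^2m$ vertices, where $\lambda$ depends only on the machine. It displays the configurations of the machine until acceptance, and it converges if and only if the machine accepts.

A binary counter that restarts at overflow gives period at least $2^S$. A counter that accepts at overflow gives convergence time at least $2^S-1$. Put
$$m=\min\{\lfloor(k-1)/2\rfloor,\ \lfloor n/(2\lambda)\rfloor\},$$
so that $m=\Omega(k)$. Let $p$ be the largest number that is one or prime and satisfies $\lambda p^2m\le n/2$. By Bertrand's postulate,
$$S=p^3m^2=\Omega\big((n/m)^{3/2}m^2\big)=\Omega(\sqrt k\,n^{3/2}).$$
Add $k-2m-1$ universal vertices, using Property 1(c). Then add isolated vertices to reach $n$.

For hardness, fix a linear-space machine that accepts a PSPACE-complete language. Take $m=1$ and a prime $p$ such that the tape is long enough, and add $k-3$ universal vertices. The graph can be built in polynomial time. For membership in PSPACE, run $2^{\binom n2}$ rounds and test whether one more round changes the graph. ∎

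**Corollary 1.** For fixed $k\ge3$, the longest period and the longest convergence time of $P^k$ on $n$ vertices are both $2^{\Theta(n^{3/2})}$.

## 6 Computation by Jaccard Polishing

Fix $0<\theta<1$ and put $\rho=2\theta/(1+\theta)$, so that $0<\rho<1$. The Jaccard rule accepts a pair exactly when $c(u,v)\ge\rho\,(d(u)+d(v))/2$. We use only the following two facts about it:

$$\text{it accepts if }c(u,v)\ge\rho\,\frac{d(u)+d(v)}2,\qquad\text{it rejects if }c(u,v)<\rho\min\{d(u),d(v)\}.\tag{2}$$

The rule depends on degrees, so we first make them equal. Take $p=1$, $m\ge2$ and $k=2m+1$. Let $(G'_t)$ and $(G''_t)$ be the sequences built for a fixed machine in the proof of Theorem 2. Their blocks are $B_0,\dots,B_{q-1}$, where $q$ is a constant, and $(G'_t)$ is balanced.

For a constant $R$ to be chosen, put $h=qTR$. Take one block for each point of the grid $\mathbb Z_q^h$, and let $V$ be their union. Its size is $M=q^hm$. Name the $h$ directions by the triples
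$$(j,\tau,\nu)\in\mathbb Z_q\times\{1,\dots,T\}\times\{1,\dots,R\}.$$
On every axis-parallel line with direction $(j,\tau,\nu)$, place a copy of $G'_{t+\tau}$ in which the grid point $z$ plays the block $B_{j+z_1+\dots+z_h}$. Call the resulting graph $A'_t$. Define $A''_t$ from $G''_{t+\tau}$ in the same way.

**Property 8.**

(a) $(A''_t)$ is an orbit of $P^k$, and $A''_t\supseteq A'_t$. Equality holds if the watched pair has not been joined by time $t+T$.

(b) In all the graphs $A'_t$, all vertices have the same value $d(u)=\delta$, where $k\le\delta\le hqm$.

(c) If the machine accepts, then eventually $d(u)\ge\delta+Rm$ for every vertex of $A''_t$.

*Proof.* Vertices in two distinct blocks on a common line have all their common neighbors on that line. For two blocks on no common line, at most two grid points are collinear with both. Vertices in one block lie in a permanent clique of size $3m$. With Property 7(a), this proves (a).

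Each grid point plays each block exactly $R$ times with each time shift. Since $(G'_t)$ is balanced, (b) follows. In particular, each grid point plays the block of Property 7(b) on at least $R$ lines, which proves (c). ∎

We choose $R$ so large that
$$2(1-\rho)Rm\ge k\qquad\text{and}\qquad\min\{\rho,1-\rho\}\,M\ge k+2\delta .\tag{3}$$
Such an $R$ can be chosen independently of $m$, because $k\le3m$, $\delta\le hqm$ and $M=q^hm$.

Let $w$ be the least non-negative integer for which
$$\kappa=\rho M-(1-\rho)(w+2\delta)\le k .$$
By (3), $w=0$ does not qualify. Each increment of $w$ lowers the expression by less than one, so $k-1<\kappa\le k$. We also have $w=O(m)$ and
$$(1-\rho)w\ge\rho M-k-2\delta\ge(2\rho-1)M.\tag{4}$$

For a graph $A$ on $V$, we define a graph $\widehat A$ on $K\cup(V\times\{1,2,3\})$, where $|K|=w$. Each of the three sets $K\cup(V\times\{i\})$ is a clique. For $i\ne j$, the vertices $(u,i)$ and $(v,j)$ are adjacent exactly when $v\in N[u]$ in $A$.

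**Property 9.** Suppose that $d(u)\ge\delta$ throughout $A$. Then one round of Jaccard polishing maps $\widehat A$ to $\widehat{A^+}$ for a graph $A^+\supseteq P^k(A)$. If $d(u)=\delta$ throughout $A$, then $A^+=P^k(A)$. If $d(u)\ge\delta+Rm$ throughout $A$, then $A^+$ is complete.

*Proof.* Two vertices in one of the three cliques have $c\ge w+M$ common neighbors. Their closed neighborhoods have sizes summing to at most $c+w+3M$. By (4),
$$(2-\rho)(w+M)\ge\rho(w+3M).$$
Hence $2c\ge\rho(c+w+3M)$, and the pair is accepted.

Now consider $(u,i)$ and $(v,j)$ with $i\ne j$. Let $c$ and $d$ refer to $A$. The two vertices have $w+d(u)+d(v)+c(u,v)$ common neighbors, and their closed neighborhoods have sizes $w+M+2d(u)$ and $w+M+2d(v)$. The decision therefore depends only on $\{u,v\}$. By (2), the pair is accepted if
$$c(u,v)\ge\kappa-(1-\rho)\big(d(u)+d(v)-2\delta\big).\tag{5}$$
This holds whenever $c(u,v)\ge k$, and in particular when $u=v$. So the result has the form $\widehat{A^+}$ with $A^+\supseteq P^k(A)$.

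If $d(u)=d(v)=\delta$, then (5) is also necessary, by (2). It is then equivalent to $c(u,v)\ge k$. If both values are at least $\delta+Rm$, the right side of (5) is at most zero by (3), and every pair is accepted. ∎

**Theorem 3.** For every $0<\theta<1$, the longest period and the longest convergence time of $\theta$-Jaccard polishing on $n$ vertices are both $2^{\Theta(n^2)}$. For every fixed rational $\theta\in(0,1)$, deciding whether the orbit of a given graph converges is PSPACE-complete.

*Proof.* Start from $\widehat{A''_0}$. By Properties 1(a), 8 and 9 and induction, the orbit has the form $(\widehat{A_t})$ with $A_t\supseteq A''_t$. Moreover, $A_t=A'_t$ as long as the watched pair has not been joined by time $t+T$.

If the machine never accepts, the orbit displays all its configurations and does not converge. If it accepts, the orbit first displays all but a bounded number of the configurations before acceptance. Then Properties 8(c) and 9 show that it reaches the complete graph, which is a fixed point.

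The graph has $w+3M=O(m)$ vertices, and the tape has $m^2$ cells. Given a large $n$, we choose $m=\Omega(n)$ and pad with isolated vertices, which remain isolated. The two counters from Theorem 2 give the lower bounds, and the number of graphs on $n$ vertices gives the upper bounds.

For rational $\theta$, the initial graph can be built in polynomial time. The linear-space machine from Theorem 2 then gives hardness, and membership in PSPACE follows as before. ∎

**Corollary 2.** Theorem 3 also holds for the Dice, cosine and overlap coefficients.

*Proof.* These coefficients divide $c(u,v)$ by the arithmetic mean, the geometric mean and the minimum of $d(u)$ and $d(v)$, respectively. With threshold $\rho$, each of them satisfies (2). ∎

## 7 Discussion

The long orbits are not caused by relabelling. An isomorphism class contains at most $n!=2^{o(n^{3/2})}$ labelled graphs, so the bounds are unchanged if isomorphic graphs are identified.

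For the intersection rule, they are caused by updating all pairs at once. Suppose instead that one pair is updated at a time, and consider the number of triangles minus $(k-1)$ times the number of edges. An inserted edge creates at least $k$ triangles, and a deleted edge destroys at most $k-3$. This quantity therefore increases at every change, and for $k\le n$ there are only $O(n^3)$ changes.

Our results concern the worst case, and the constants in the constructions are very large. In the Jaccard construction, the similarities that carry information are within $O(1/n)$ of the threshold. The results thus do not conflict with the practical performance reported in [1]. They show that a general guarantee for that performance needs an assumption on the data.

## 8 Conclusion

We determined the longest periods and convergence times of data polishing, up to a constant factor in the exponent. They are $2^{\Theta(n^2)}$ for every Jaccard threshold in $(0,1)$ and $2^{\Theta(n^{3/2})}$ for every fixed intersection threshold $k\ge3$. Deciding convergence is PSPACE-complete for these rules, with rational thresholds in the Jaccard case.

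Two questions remain. One is whether the factor $\log(n/k)$ in Theorem 1 is needed when both $k$ and $n/k$ grow. The other is how long Jaccard polishing can run when all similarities stay a constant distance from the threshold.
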